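# Control Under Action-Dependent Markov Packet Drops: The Critical Plant Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-moment stabilization of an unstable, stabilizable linear plant with nondegenerate noise over a finite-state channel whose Markov dynamics depend on the transmission decisions. Receptions are acknowledged without error, but the sensor may observe the channel state fully, partly or not at all. We define an outage rate $\lambda^*$ of the channel and show that $1/\sqrt{\lambda^*}$ is the critical value of the plant's spectral radius. Below it, an event-triggered policy gives exponential convergence to any sufficiently large ultimate bound. Above it, the second moment is unbounded under every causal policy and every controller that sees only the delivered packets. This makes exact a sufficient condition of Bose and Tallapragada for scalar plants. We also show that stabilizability is undecidable. Finally, if the idle channel is ergodic and returns no feedback, and the gain is subcritical for an unknown initial channel state, we find the least transmission fraction to first order as the ultimate bound grows.

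## I. Introduction

A sensor often changes a link by using it, for example by draining a battery. Retransmitting at once after a packet drop may then be the worst response. This paper determines how unstable a plant can be if it is to be stabilized over such a link.

*Literature Review.* Bose and Tallapragada [1], building on the treatment of independent drops in [2], consider a scalar plant with gain $a$. Their channel has transition matrices $P_0$ when idle and $P_1$ when used, and a diagonal matrix $E$ of drop probabilities. The sensor learns the channel state only when a packet is delivered. Once triggered, their policy transmits until it succeeds, and it requires

$$a^2\rho(P_1E)<1. \tag{1}$$

Their main result [1, Theorem IV.10] asserts exponential convergence of the second moment to an ultimate bound $B$, under (1) and two further inequalities involving $B$.

Exact stability conditions are known for schedulers that see the channel state and ignore the plant state. Lin, La and Martins [3] give them for randomized stationary policies on an action-dependent link. Liu et al. [4] treat action-independent Markov channels whose previous state is known. Their condition involves an infimum over matrix products and is the closest in form to ours. Scheduling is studied for a two-state usage-dependent link in [5] and for hidden action-dependent channels in [6]; see [7] for a survey. We know of no exact condition that covers hidden action-dependent states together with policies that react to the plant.

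*Contributions.* Our main result, Theorem IV.5, replaces (1) by $\rho(A)^2\lambda^*<1$ for a vector plant with matrix $A$. It allows any finite feedback that acknowledges receptions, and it needs no irreducibility assumption. The condition is necessary and sufficient for meeting the offline and online objectives of Section II-D together, for some $B$. For the offline objective alone it is exact except at equality, and also at equality under a positivity assumption.

Theorem IV.7 shows that no algorithm decides this condition, already in the model of [1]. Theorem V.1 gives matching first-order bounds on the transmission fraction under the additional assumptions stated in the abstract.

Section VI gives channels on which (1) fails for every unstable plant although the critical gain is arbitrarily large. It also shows that the inequalities on $B$ in [1, Theorem IV.10] do not suffice for the conclusion stated there. We therefore use a different trigger and a different lower limit on $B$. Our limit is explicit, but we do not claim that it is the least possible.

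*Notation.* The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_1$ is the largest absolute column sum, and $\rho(\cdot)$ is the spectral radius. We write $[n]=\{1,\dots,n\}$, $\delta_i$ for a coordinate vector, $\mathbf 1_\Gamma=\sum_{i\in\Gamma}\delta_i$ and $\mathbf 1=\mathbf 1_{[n]}$. The indicator of an event is $\mathbb I$. Vector inequalities are entrywise.

## II. System Description

### A. Plant and Controller Model

The plant is

$$x_{k+1}=Ax_k+Fu_k+v_k,\qquad a:=\rho(A)>1,$$

with $x_0\in\mathbb R^d$ deterministic. The noise is i.i.d. with zero mean and positive definite covariance, and $M:=\mathbb E\|v_k\|^2<\infty$. Let $t_k\in\{0,1\}$ indicate a transmission and $r_k\le t_k$ a reception. As in [1], $r_0=1$ and the controller is

$$u_k=L\hat x_k^+,\qquad \hat x_k^+=\begin{cases}x_k,&r_k=1,\\ \hat x_k,&r_k=0,\end{cases}\qquad \hat x_{k+1}=\bar A\hat x_k^+, \tag{2}$$

where $\bar A=A+FL$. We fix a rate $c$ with $\bar a:=\|\bar A\|<c<1$. A change of coordinates achieves this whenever $\rho(\bar A)<c<1$. The errors $z_k=x_k-\hat x_k$ and $z_k^+=x_k-\hat x_k^+$ satisfy $z_{k+1}=Az_k^++v_k$.

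Some converse results allow a *general controller*. Packets may then carry any function of the sensor's information, and $u_k$ may be any function of the packets delivered so far and their arrival times. Unless stated otherwise, the controller is (2).

### B. Channel Model

The channel state is $\gamma_k\in[n]$. After choosing $t_k$, the sensor receives a symbol $o_k$ from a finite set $\mathcal O_0\sqcup\mathcal O_1$, and $r_k=1$ exactly when $o_k\in\mathcal O_1$.

Let $U$ be a random seed, independent of the noise, and put $V=(U,v_0,v_1,\dots)$. The state $\gamma_1$ has law $p_1$ and is independent of $V$. Given $V$, the past of the channel, $\gamma_k=j$ and $t_k=t$, the pair $(\gamma_{k+1},o_k)$ equals $(i,o)$ with probability $P_{t,o}(i,j)$. Thus $P_t=\sum_oP_{t,o}$ is column stochastic, and $P_{0,o}=0$ for $o\in\mathcal O_1$.

The *model of* [1], with $E=\operatorname{diag}(e_1,\dots,e_n)$, is the case $\mathcal O_0=\{0\}$, $\mathcal O_1=[n]$ and

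$$P_{0,0}=P_0,\qquad P_{1,0}=P_1E,\qquad P_{1,j}=(1-e_j)P_1\delta_j\delta_j^T,\qquad p_1=P_1\delta_{\gamma_0}.$$

Bare acknowledgments and exact, one-step delayed or noisy readings of the state are other cases.

We call the channel *positive after reception* if every nonzero column of every $P_{1,o}$ with $o\in\mathcal O_1$ is strictly positive. In the model of [1], this holds if $P_1>0$.

### C. Sensor's Information Pattern

Put $I_k=(U,v_0,\dots,v_{k-1},o_1,\dots,o_{k-1})$ and $I_k^+=(I_k,o_k)$, with $I_0^+=U$. A *policy* chooses each $t_k$, $k\ge1$, as a measurable function of $I_k$. This includes every randomized causal use of the plant state.

The sensor's belief is updated by

$$p_{k+1}=\frac{P_{t_k,o_k}p_k}{\mathbf 1^TP_{t_k,o_k}p_k}.$$

Its support is denoted by $\Gamma_k$. Note that $\Gamma_{k+1}$ depends only on $\Gamma_k$, $t_k$ and $o_k$.

The reception times are $0=S_0<S_1<\cdots$, and $R_k$ is the last one before $k$. We write $\mathcal N_{s,l}$ for the event that there is no reception on timesteps $s,\dots,s+l-1$.

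### D. Control Objective

The *offline objective* of [1] is

$$\mathbb E\|x_k\|^2\le\max\{c^{2k}\|x_0\|^2,B\}\qquad\text{for all }k\ge0. \tag{3}$$

Let $h_k=\|x_k\|^2-\max\{c^{2(k-R_k)}\|x_{R_k}\|^2,B\}$. We take the *online objective* in the reception-time form on which the proof of [1, Theorem IV.10] rests: almost surely,

$$S_{j+1}<\infty\quad\text{and}\quad\mathbb E[h_{S_{j+1}}\mid I_{S_j}^+]\le0\qquad\text{for all }j\ge0. \tag{4}$$

We prove (3) and (4) separately.

## III. Two-Step Design of Transmission Policy

As in [1], [2], we first choose nominal policies and then build a trigger on them. Our nominal policies may rest the channel between attempts. They also avoid beliefs from which recovery is too slow. For this we track belief supports, a standard device for partially observed decision processes [8].

A *schedule* is a map $\sigma$ from finite strings of feedback symbols to $\{0,1\}$. For a string $\mathbf o=o_1\cdots o_l$, put $P^\sigma_{\mathbf o}=P_{t_l,o_l}\cdots P_{t_1,o_1}$, where $t_i=\sigma(o_1\cdots o_{i-1})$. From belief $p$, the probability that $\sigma$ delivers nothing in $N$ steps is

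$$f_N(\sigma,p)=\sum_{\mathbf o\in\mathcal O_0^N}\mathbf 1^TP^\sigma_{\mathbf o}\,p .$$

Let $\mathcal W$ be a family of nonempty subsets of $[n]$, and let $\Gamma\in\mathcal W$. A schedule is *$\mathcal W$-safe from $\Gamma$ for $N$ steps* if, for every string $\mathbf o$ of length at most $N$, the support of $P^\sigma_{\mathbf o}\mathbf 1_\Gamma$ is empty or belongs to $\mathcal W$. Define

$$\phi_N(\Gamma,\mathcal W)=\min_\sigma\max_{i\in\Gamma}f_N(\sigma,\delta_i),\qquad \phi_N(\mathcal W)=\max_{\Gamma\in\mathcal W}\phi_N(\Gamma,\mathcal W).$$

The minimum is over these safe schedules and is $+\infty$ if there are none. Only finitely many values of $\sigma$ matter. The *outage rate* is

$$\lambda^*=\inf\{\phi_N(\mathcal W)^{1/N}:\ N\ge1,\ \mathcal W\ni\Gamma_1\}. \tag{5}$$

**Remark III.1 (Relation to the lower spectral radius).** Taking all nonempty sets for $\mathcal W$ gives

$$\lambda^*\le\bar\lambda:=\inf_N\min_\sigma\max_{i\in[n]}f_N(\sigma,\delta_i)^{1/N}.$$

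Equality holds if $\Gamma_1=[n]$, since every $\mathcal W$ in (5) then contains $[n]$. In the model of [1], $\bar\lambda$ is the lower spectral radius [9]

$$\check\rho(P_0,P_1E)=\inf_N\ \min_{X_i\in\{P_0,P_1E\}}\|X_N\cdots X_1\|_1^{1/N}\le\rho(P_1E).$$

Hence (1) implies $a^2\lambda^*<1$. •

A *nominal family* consists of some $\mathcal W\ni\Gamma_1$ and, for each $\Gamma\in\mathcal W$, a schedule $\sigma^\Gamma$ that is $\mathcal W$-safe from $\Gamma$ for all time. We call it *admissible* if

$$K:=\sum_{l\ge0}\psi_l\sum_{i=0}^l\|A^i\|^2<\infty,\qquad\text{where }\ \psi_l:=\max_{\Gamma\in\mathcal W}\max_{i\in\Gamma}f_l(\sigma^\Gamma,\delta_i).$$

The proofs of all lemmas are in Appendix A.

**Lemma III.2 (Existence of nominal policies).** *If $a^2\lambda^*<1$, there is an admissible nominal family whose schedules use finite memory.*

### A. The Event-Triggered Policy

Fix an admissible nominal family and a threshold $\Theta\ge0$. Idling is *unsafe* at $\Gamma$ if some $P_{0,o}\mathbf 1_\Gamma$ has a nonempty support that is not in $\mathcal W$. Define the trigger times

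$$T_j=\min\{k>S_j:\ \|z_k\|^2+M(k-S_j)>\Theta\ \text{ or idling is unsafe at }\Gamma_k\}.$$

The policy $\mathcal T^\Theta$ idles for $S_j<k<T_j$. From $T_j$ through $S_{j+1}$ it follows $\sigma^{\Gamma_{T_j}}$. By induction, $\Gamma_k\in\mathcal W$ for all $k$, so the policy is well defined.

## IV. Implementation and Performance Guarantees

To implement $\mathcal T^\Theta$, the sensor stores $z_k$, $\Gamma_k$, a counter and the memory of the current schedule. We first bound the performance of arbitrary policies from below and then analyze $\mathcal T^\Theta$.

### A. Necessary Conditions on the Plant Gain

Under a policy that reacts to the plant, outages and noise are dependent. We separate them by conditioning on $\mathcal H_s=(V,o_1,\dots,o_{s-1})$, which includes the future noise.

**Lemma IV.1 (Freezing the noise).** *Consider any policy and any $s\ge1$. The decisions from timestep $s$ onward follow an $\mathcal H_s$-measurable schedule $\sigma_s$, and $\gamma_s$ has law $p_s$ given $\mathcal H_s$. In particular,*

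$$\Pr[\mathcal N_{s,l}\mid\mathcal H_s]=f_l(\sigma_s,p_s).$$

*Moreover, $(v_k)_{k\ge s}$ is independent of $I_s^+$.*

**Lemma IV.2 (Growth during an outage).** *Consider any policy and general controller. There are $\mathcal H_s$-measurable vectors $\tilde x_{s,l}$, equal to $x_{s+l}$ on $\mathcal N_{s,l}$, such that the following hold.*

*(a) $\mathbb E[\|\tilde x_{s,l}\|^2\mid I_s]\ge\nu a^{2l}$ for $l\ge1$.*

*(b) With controller (2), $\liminf_l a^{-l}\|\tilde x_{s,l}\|>0$ almost surely.*

*(c) For every $\epsilon>0$, $\ \Pr[\mathcal N_{s,l}]\le\epsilon+C_\epsilon a^{-2l}(1+\mathbb E\|x_{s+l}\|^2)$.*

*The constant $\nu>0$ depends only on $A$ and the noise law, and $C_\epsilon$ only on these and $\epsilon$.*

Suppose that $f_l(\sigma_s,p_s)\ge\beta$ on an $I_s$-measurable event $\mathcal E$, where $\beta$ is a constant and $l\ge1$. The two lemmas give

$$\mathbb E\big[\|x_{s+l}\|^2\,\mathbb I_{\mathcal E\cap\mathcal N_{s,l}}\big]=\mathbb E\big[\mathbb I_{\mathcal E}\,f_l(\sigma_s,p_s)\|\tilde x_{s,l}\|^2\big]\ge\beta\nu a^{2l}\Pr[\mathcal E]. \tag{6}$$

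**Proposition IV.3 (Necessary conditions).**

*(a) For every policy and general controller, $\limsup_k(\mathbb E\|x_k\|^2)^{1/k}\ge a^2\lambda^*$.*

*(b) If some policy meets (4) with controller (2), then $a^2\lambda^*<1$.*

*(c) Suppose there is $\eta>0$ such that $f_N(\sigma,p)\ge\eta a^{-2N}$ for all $N$, all $\sigma$ and all beliefs $p$ that can directly follow a reception at a positive time. Then $\sup_k\mathbb E\|x_k\|^2=\infty$ for every policy and general controller.*

*Proof.* Fix the policy and controller. Let $\mathcal W$ consist of the sets $\Gamma$ with $\Pr[\Gamma_s=\Gamma]>0$ for some $s\ge1$. Then $\Gamma_1\in\mathcal W$. For each $\Gamma\in\mathcal W$, choose such an $s=s(\Gamma)$ and put $\mathcal E_\Gamma=\{\Gamma_s=\Gamma\}$.

Every string $\mathbf o$ with $P^{\sigma_s}_{\mathbf o}p_s\ne0$ has positive probability given $\mathcal H_s$, and almost surely every $\Gamma_k$ lies in $\mathcal W$. Hence, almost surely on $\mathcal E_\Gamma$, the schedule $\sigma_s$ is $\mathcal W$-safe from $\Gamma$ for all time.

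**(a):** The belief $p_s$ takes finitely many values, so its positive entries are at least some $\mu_s>0$. On $\mathcal E_\Gamma$ we therefore have $f_N(\sigma_s,p_s)\ge\mu_s\phi_N(\Gamma,\mathcal W)$. Since $\mathcal W$ is finite, (6) gives a constant $\eta'>0$ such that, for all $N\ge1$,

$$\max_{\Gamma\in\mathcal W}\mathbb E\|x_{s(\Gamma)+N}\|^2\ge\eta'a^{2N}\phi_N(\mathcal W)\ge\eta'(a^2\lambda^*)^N .$$

**(b):** By (4), $\mathbb E\|x_{S_{j+1}}\|^2\le\mathbb E\|x_{S_j}\|^2+B$, so all these moments are finite. Fix $\Gamma\in\mathcal W$ and $s=s(\Gamma)$. The first reception time $Z\ge s$ is one of $S_1,\dots,S_s$, so $\mathbb E\|x_Z\|^2<\infty$. With $\Omega_l=\Pr[Z=s+l\mid\mathcal H_s]$, we obtain almost surely

$$\sum_l\Omega_l=1,\qquad\sum_l\Omega_l\|\tilde x_{s,l}\|^2<\infty.$$

Lemma IV.2(b) now gives $\sum_la^{2l}\Omega_l<\infty$. Thus, almost surely,

$$a^{2N}f_N(\sigma_s,p_s)=a^{2N}\sum_{l\ge N}\Omega_l\longrightarrow0. \tag{7}$$

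Choose one outcome in $\mathcal E_\Gamma$ for which (7) holds and $\sigma_s$ is safe. Since $p_s$ is positive on $\Gamma$, this schedule shows that $a^{2N}\phi_N(\Gamma,\mathcal W)\to0$. There are finitely many $\Gamma$, so $a^{2N}\phi_N(\mathcal W)<1$ for some $N$.

**(c):** Suppose that the second moment is bounded. By Lemma IV.2(c), there is $l$ with $\Pr[\mathcal N_{s,l}]\le1/2$ for all $s$. Hence $\sum_s\Pr[r_s=1]=\infty$. For fixed $k$, the events $\{r_{s-1}=1\}\cap\mathcal N_{s,k-s}$ are disjoint. By (6),

$$\mathbb E\|x_k\|^2\ge\eta\nu\sum_{s=2}^{k-1}\Pr[r_{s-1}=1]\longrightarrow\infty,$$

a contradiction. ∎

### B. The Estimation Error Under the Event-Triggered Policy

**Proposition IV.4 (Error bounds).** *Let $\zeta=(\|A\|\sqrt\Theta+\sqrt{\Theta+M})^2$. Under $\mathcal T^\Theta$, every $S_j$ is almost surely finite, and for $k\ge1$ and $j\ge0$,*

$$\mathbb E\|z_k\|^2\le K\zeta,\qquad\mathbb E[\|z_{S_{j+1}}\|^2\mid I_{S_j}^+]\le K\zeta .$$

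*Proof.* The trigger ensures $T_j-S_j\le\Theta/M+1$. If $s$ is a trigger time, then $\Pr[\mathcal N_{s,l}\mid\mathcal H_s]\le\psi_l$. Since $\psi_l\to0$, all $S_j$ are finite.

On $\mathcal N_{s,l}$, the error $z_{s+l}$ equals the $\mathcal H_s$-measurable vector $A^lz_s+\sum_{i<l}A^{l-1-i}v_{s+i}$. Condition first on $\mathcal H_s$ and then on $I_s$. On the event that $s$ is a trigger time, this gives

$$\mathbb E[\|z_{s+l}\|^2\,\mathbb I_{\mathcal N_{s,l}}\mid I_s]\le\psi_l\Big(\|A^l\|^2\|z_s\|^2+M\sum_{i<l}\|A^i\|^2\Big). \tag{8}$$

Let $\mathcal D_s$ be the event that $S_j<s\le T_j$ for some $j$. On $\mathcal D_s$ we have $\|z_{s-1}^+\|^2\le\Theta$, and so

$$\|z_s\|\le\|A\|\sqrt\Theta+\|v_{s-1}\|. \tag{9}$$

In particular, $\mathbb E[\|z_s\|^2\mathbb I_{\mathcal D_s}]\le\zeta$. If $\mathcal D_k$ fails, then for some $l\ge1$ the timestep $k-l$ is a trigger time and $\mathcal N_{k-l,l}$ occurs. Summing (8) and using $M\le\zeta$, we get

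$$\mathbb E\|z_k\|^2\le\zeta+\zeta\sum_{l\ge1}\psi_l\sum_{i=0}^l\|A^i\|^2=K\zeta .$$

For the second bound, $v_{T_j-1}$ is one of the $\lfloor\Theta/M\rfloor+1$ noise vectors starting with $v_{S_j}$. Hence $\mathbb E[\|v_{T_j-1}\|^2\mid I_{S_j}^+]\le\Theta+M$, and (9) gives $\mathbb E[\|z_{T_j}\|^2\mid I_{S_j}^+]\le\zeta$. Finally,

$$\|z_{S_{j+1}}\|^2\le\sum_{l\ge0}\|z_{T_j+l}\|^2\,\mathbb I_{\mathcal N_{T_j,l}}.$$

Applying (8) on each event $\{T_j=s\}$ completes the proof. ∎

### C. The Critical Gain

**Theorem IV.5 (Exact condition and performance guarantee).** *Consider the system of Section II.*

*(a) If $a^2\lambda^*<1$, an admissible nominal family exists. For any such family, $\mathcal T^\Theta$ meets both (3) and (4), for every $x_0$, whenever*

$$B\ge\frac{K\big(\|A\|\sqrt\Theta+\sqrt{\Theta+M}\big)^2}{(1-\bar a/c)^2}. \tag{10}$$

*In particular, every $B>KM/(1-\bar a/c)^2$ allows a positive threshold.*

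*(b) If $a^2\lambda^*\ge1$, no policy meets (4) with controller (2), for any $B$ or $x_0$.*

*(c) Suppose that $a^2\lambda^*>1$, or that $a^2\lambda^*=1$ and the channel is positive after reception. Then $\sup_k\mathbb E\|x_k\|^2=\infty$ for every policy and general controller.*

*Proof.* **(a):** Existence is Lemma III.2. Put $\theta=\bar a/c\in[\bar a,1)$, so that (10) reads $K\zeta\le(1-\theta)^2B$. From $\hat x_{k+1}=\bar A(\hat x_k+r_kz_k)$ we obtain, for $k\ge1$,

$$x_k=\bar A^kx_0+z_k+\sum_{s=1}^{k-1}r_s\bar A^{k-s}z_s .$$

Minkowski's inequality and Proposition IV.4 give

$$(\mathbb E\|x_k\|^2)^{1/2}\le\bar a^k\|x_0\|+\sqrt{K\zeta}\sum_{i<k}\bar a^i\le\theta^k\,c^k\|x_0\|+(1-\theta^k)\sqrt B. \tag{11}$$

The right side is a convex combination of $c^k\|x_0\|$ and $\sqrt B$, which proves (3).

Next let $W=S_{j+1}-S_j\ge1$. Then $x_{S_{j+1}}=\bar A^Wx_{S_j}+z_{S_{j+1}}$ and $\bar a^W\le\theta c^W$. By convexity of the square,

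$$\|x_{S_{j+1}}\|^2\le\theta c^{2W}\|x_{S_j}\|^2+\frac{\|z_{S_{j+1}}\|^2}{1-\theta}.$$

Since $\max\{y,B\}\ge\theta y+(1-\theta)B$, it follows that

$$h_{S_{j+1}}\le\frac{\|z_{S_{j+1}}\|^2}{1-\theta}-(1-\theta)B.$$

Proposition IV.4 now gives (4).

**(b):** This is Proposition IV.3(b).

**(c):** The strict case follows from Proposition IV.3(a). In the other case, the belief $p$ after a reception is a convex combination of finitely many fixed positive vectors. Hence $p\ge\mu\mathbf 1$ for a constant $\mu>0$, and

$$f_N(\sigma,p)\ge\mu\max_if_N(\sigma,\delta_i)\ge\mu\bar\lambda^N\ge\mu a^{-2N}.$$

Proposition IV.3(c) applies. ∎

Combining the theorem with Remark III.1 gives the following.

**Corollary IV.6 (Positive channels).** *In the channel model of [1] with $P_1>0$, the offline objective can be met for some $B$ if and only if $a^2\check\rho(P_0,P_1E)<1$.*

When $a^2\lambda^*<1$, a search over $N$ and $\mathcal W$ finds an admissible nominal family in finite time. The next result, proved in Appendix B, shows that no terminating test can replace this search.

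**Theorem IV.7 (Undecidability).** *Fix the plant $x_{k+1}=2x_k+u_k+v_k$. No algorithm decides, given a rational channel in the model of [1], whether some policy meets (3) for some $B$. The same holds for (4).*

## V. Transmission Fraction

The asymptotic transmission fraction is $\mathcal F=\limsup_H H^{-1}\mathbb E\sum_{k=1}^Ht_k$. Upper bounds for one policy are studied in [1]. Here we optimize over all policies, under three assumptions.

- **(A1)** Idling returns no information: $P_{0,o}=P_0$ for one symbol $o$.
- **(A2)** $P_0^m\to\pi\mathbf 1^T$ for a probability vector $\pi$.
- **(A3)** $a^2\bar\lambda<1$.

In the model of [1], (A1) always holds and (1) implies (A3).

Let $g_N(\sigma,p)$ be the expected number of transmissions that $\sigma$ makes from belief $p$ within $N$ steps, counted up to and including the first reception. It is a nonnegative linear form in $p$. Define

$$\kappa=\inf\left\{\frac{g_N(\sigma,\pi)}{1-f_N(\sigma,\pi)}:\ N\ge1,\ f_N(\sigma,\pi)<1\right\}.$$

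Then $\kappa\ge1$, and $\kappa<\infty$ by (A3).

**Theorem V.1 (Least transmission fraction).** *Assume (A1)–(A3). As $B\to\infty$, the infimum of $\mathcal F$ over all policies and general controllers that meet (3) is*

$$(1+o(1))\,\frac{\kappa\log a^2}{\log B}.$$

*The same asymptotic value is achieved with controller (2) by policies $\mathcal T^\Theta$ that meet both (3) and (4).*

*Proof.* Fix $\epsilon\in(0,1/2)$. It suffices to prove the following two claims and then let $\epsilon\to0$.

*Claim (a):* There are $m$, independent of $B$, and $D=\log B/\log a^2+O(1)$ such that (3) implies

$$\mathcal F\ge\frac{1-2\epsilon}{m+D/((1-\epsilon)\kappa)}.$$

*Claim (b):* Let $D'=\lfloor(1-\epsilon)\log B/\log a^2\rfloor$. For large $B$, some $\mathcal T^\Theta$ satisfies (10) and

$$\mathcal F\le\frac{(1+\epsilon)\kappa}{(1-\epsilon)D'}.$$

For Claim (a), choose $m$ so that $P_0^mp\ge(1-\epsilon)\pi$ for every probability vector $p$. Let $D$ be the least positive integer with $C_\epsilon a^{-2D}(1+B)\le\epsilon$. By (3) and Lemma IV.2(c), $\Pr[k-R_k>D]\le2\epsilon$ for all large $k$.

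Split $[1,H]$ into cycles $(S_j,S_{j+1}]\cap[1,H]$. Call a cycle *rested* if it contains $m$ consecutive idle steps. Let $X$ count the rested cycles, and let $Y$ count the transmissions in $[1,H]$. Each rested cycle has at most $D$ steps with $k-R_k\le D$. The other cycles have total length at most $m(Y+1)$. Therefore, as $H\to\infty$,

$$(1-2\epsilon)H-O(1)\le D\,\mathbb EX+m(\mathbb EY+1). \tag{12}$$

For $m<s\le H+1$, let $\mathcal C_s$ be the event that $s-m,\dots,s-1$ are the first $m$ consecutive idle steps of their cycle. On $\mathcal C_s$, (A1) gives $p_s=P_0^mp_{s-m}\ge(1-\epsilon)\pi$. With $N=H+1-s$, linearity and the definition of $\kappa$ yield

$$1-f_N(\sigma_s,p_s)\le(1-\epsilon)\big(1-f_N(\sigma_s,\pi)\big)+\epsilon\le\frac{g_N(\sigma_s,p_s)}{\kappa}+\epsilon .$$

Multiply by $\mathbb I_{\mathcal C_s}$, take expectations and sum over $s$. By Lemma IV.1, the left side counts the rested cycles that end in a reception, and there are at least $X-1$ of these. The terms $g_N$ count disjoint sets of transmissions. Hence $(1-\epsilon)\mathbb EX\le\mathbb EY/\kappa+1$. Together with (12), this proves Claim (a).

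For Claim (b), choose $\sigma$ and $N$ with $f:=f_N(\sigma,\pi)<1$ and $g_N(\sigma,\pi)/(1-f)<(1+\epsilon)\kappa$. By (A3), some schedule of some length $N'$ has outage probability below $a^{-2N'}$ from every state. Let $\sigma'$ restart that schedule every $N'$ steps.

Let $\hat\sigma$ perform $J$ rounds and then follow $\sigma'$. Each round consists of a fresh $N$-step run of $\sigma$ followed by $m'$ idle steps. The linear form $g_\infty(\hat\sigma,\cdot)$ is finite, and by (A2),

$$\lim_{m'\to\infty}g_\infty(\hat\sigma,\pi)=g_N(\sigma,\pi)\frac{1-f^J}{1-f}+f^Jg_\infty(\sigma',\pi).$$

We can thus fix $J$ and $m'$ with $g_\infty(\hat\sigma,\pi)<(1+\epsilon)\kappa$.

Take all nonempty sets for $\mathcal W$, and put $\sigma^\Gamma=\hat\sigma$ for every $\Gamma$. This family is admissible and independent of $B$, and idling is never unsafe. Choose $\Theta$ to give equality in (10), so that $\Theta/B$ tends to a positive constant. By Markov's inequality and Gelfand's formula,

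$$\Pr[T_j-S_j\le D'\mid I_{S_j}^+]\le\frac M\Theta\sum_{l=1}^{D'}\Big(l+\sum_{i<l}\|A^i\|^2\Big)=B^{-\epsilon+o(1)} .$$

Outside this event, $p_{T_j}=P_0^lp_{S_j+1}$ with $l\ge D'$, which tends uniformly to $\pi$.

For large $B$, conditionally on $I_{S_j}^+$, cycle $j$ therefore has at most $(1+\epsilon)\kappa$ expected transmissions. Also, $\min\{S_{j+1}-S_j,D'\}$ has conditional mean at least $(1-\epsilon)D'$. Multiply these two bounds by $\mathbb I_{\{S_j<H\}}$, take expectations and sum over $j$. With $J_H=\#\{j:S_j<H\}$, we get

$$\mathbb EY\le(1+\epsilon)\kappa\,\mathbb EJ_H,\qquad(1-\epsilon)D'\,\mathbb EJ_H\le H+D'.$$

This proves Claim (b). ∎

## VI. Examples

All examples use a scalar plant and the model of [1].

### A. A Hidden Battery

Let state 1 be charged and state 2 empty. For $0<q\le1$ and $e_1<1$, take

$$P_0=\begin{bmatrix}1&q\\0&1-q\end{bmatrix},\qquad P_1=\begin{bmatrix}0&0\\1&1\end{bmatrix},\qquad E=\operatorname{diag}(e_1,1).$$

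Here $\rho(P_1E)=1$, so (1) covers no unstable plant.

From state 2, a block of $m$ idle steps and one transmission returns to state 2 and fails with probability $b_m=e_1+(1-e_1)(1-q)^m$. Changing the last decision of a finite sequence to a transmission cannot increase its outage probability, and it makes the sequence a concatenation of blocks. Since $\Gamma_1=\{2\}$, this bounds $\lambda^*$ from below. Repeating one block gives the matching upper bound, so

$$\lambda^*=\bar\lambda=\inf_{m\ge0}b_m^{1/(m+1)}.$$

For $q=1/2$ and $e_1=0.1$, the minimum is at $m=3$ and the critical gain is about $1.21$. For $q=1$, the critical gain is $e_1^{-1/4}$, which can be arbitrarily large. In both cases $\kappa=1/(1-e_1)$.

Now keep $q=1$, and let a transmission from state 2 lead to an absorbing third state that drops every packet. Then $\check\rho=1$, while $\mathcal W=\{\{1\},\{2\}\}$ gives $\lambda^*\le\sqrt{e_1}$ for $\gamma_0=1$. The lower spectral radius alone is therefore not the right quantity in general.

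### B. The Case of Equality

Take $A=2$, $\gamma_0=1$, $E=\operatorname{diag}(1/2,0)$ and

$$P_0=P_1=\begin{bmatrix}1/2&0\\1/2&1\end{bmatrix}.$$

Since $\Gamma_1=[2]$ and $P_0\ge P_1E$, we have $\lambda^*=\rho(P_1E)=1/4$. If the sensor always transmits, then

$$\mathbb Ez_k^2=M\Big(1+\sum_{l=1}^{k-1}4^l\,2^{-l}\,2^{-(k-1)}\Big)\le3M.$$

By the argument for (11), objective (3) holds for large $B$. Thus some hypothesis is needed at equality in Theorem IV.5(c).

### C. The Conditions on $B$ in [1]

Theorem IV.10 of [1] asserts (3) under (1), $B>B^*$ and $\mathbf Q(D)<0$. The constant $B^*$ does not depend on the channel. For $D=1$, the entries of $\mathbf Q$ are

$$Q_i=M\sum_{l\ge0}a^{2l}\Pr[W_i>l]-Bc^{-2}\,\mathbb E[c^{2W_i}-\bar a^{2W_i}],$$

where $W_i$ is the number of consecutive attempts needed for a reception from state $i$.

Take $A=2$, $M=1$, $c^2=0.9$, $\bar A=0.3$ and $x_0=0$. Let the channel cycle deterministically through $1,\dots,m+2$ under both actions, starting from $\gamma_0=m+2$. Set $e_1=\dots=e_m=1/4$, $e_{m+1}=1$ and $e_{m+2}=0$.

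Then $\rho(P_1E)=0$, the sum in $Q_i$ is at most $m+5$, and $\mathbb EW_i\le2$. Jensen's inequality gives $Q_i\le m+5-0.8B$. All the hypotheses therefore hold with $B=2m$ and $m$ large.

Draw in advance the timesteps on which a packet would be dropped. If $m+2-l,\dots,m+1$ are all such timesteps, then $v_{m+1-l},\dots,v_{m+1}$ enter $x_{m+2}$ uncorrected. Conditioning on the draws shows that, under every policy,

$$\mathbb Ex_{m+2}^2\ge1+\sum_{l=1}^{m+1}4^l\,4^{-(l-1)}=4m+5>B.$$

So those hypotheses do not imply (3).

The policy of [1] can also violate (4). Take a perfect channel, $D=1$, $x_0=0$ and a large $B$. Let $v_k=\pm\epsilon^{-1/2}$ with probability $\epsilon/2$ each, and $v_k=0$ otherwise, where $\epsilon<1/B$. That policy triggers when $a^2x_k^2+1\ge B$, so $x_{S_1}^2=1/\epsilon>B$. The term $M(k-S_j)$ in our trigger guards against such rare large noise.

## VII. Conclusion

With reliable acknowledgments, the outage rate $\lambda^*$ determines the critical gain of a finite action-dependent Markov channel. Policies that react to the plant cannot raise this gain, and an event-triggered policy with finite-memory schedules stabilizes every stabilizable plant below it. We have not determined the least ultimate bound. Nor have we characterized the offline objective at equality for all channels that are not positive after reception.

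## Appendix A: Proofs of Auxiliary Results

*Proof of Lemma III.2.* Choose $N$ and $\mathcal W\ni\Gamma_1$ with $a^{2N}\phi_N(\mathcal W)<1$. Let $\sigma^\Gamma$ run a minimizer for $\phi_N(\Gamma,\mathcal W)$ for $N$ steps, then a minimizer for the support reached, and so on. This schedule is safe for all time and uses finite memory.

At the start of each block, the channel state lies in the current support. Hence $\psi_l\le\phi_N(\mathcal W)^{\lfloor l/N\rfloor}$. Gelfand's formula gives $\sum_{i\le l}\|A^i\|^2=a^{2l+o(l)}$, so $K<\infty$. ∎

*Proof of Lemma IV.1.* Once $V$ is fixed, each $t_k$ is a function of $o_1,\dots,o_{k-1}$. Fixing the first $s-1$ symbols as well defines $\sigma_s$. By induction,

$$\Pr[o_1,\dots,o_k,\ \gamma_{k+1}=i\mid V]=\delta_i^TP_{t_k,o_k}\cdots P_{t_1,o_1}p_1.$$

Bayes' rule gives the conditional law of $\gamma_s$ and the outage probability. For $k=s$, the right side depends on $V$ only through $U,v_0,\dots,v_{s-1}$. This gives the independence. ∎

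*Proof of Lemma IV.2.* Let $\tilde x_{s,l}$ be the state obtained from $x_s$ with the actual noise and the inputs that the controller would apply if nothing more were delivered. These inputs are $I_s$-measurable.

Choose a complex unit vector $w$ with $w^*A=\alpha w^*$ and $|\alpha|=a$. Then

$$w^*\tilde x_{s,l}=\alpha^l(\xi_l-m_l),\qquad\xi_l=\sum_{i<l}\alpha^{-i-1}w^*v_{s+i},$$

where $m_l$ is $I_s$-measurable and $(\xi_l)$ is independent of $I_s$. Bounding the second moment below by the variance proves (a), with $\nu=a^{-2}\mathbb E|w^*v_0|^2>0$.

Since $a>1$, $\xi_l$ converges almost surely to some $\xi$. We recall the classical argument that $\xi$ has no atoms. Write $\alpha\xi=y+\xi'$, where $y=w^*v_s$ and $\xi'$ is independent of $y$ and has the law of $\xi$. If atoms exist, let $\mathcal X$ be the finite set of those with the largest mass. For $b\in\mathcal X$, the identity $\Pr[\xi=b]=\Pr[\xi'=\alpha b-y]$ forces $\alpha b-y\in\mathcal X$ almost surely. So $b\mapsto\alpha b-y$ almost surely permutes $\mathcal X$. Summing over $\mathcal X$ shows that $y$ is constant, which contradicts $\nu>0$.

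With controller (2), $m_l=-w^*z_s-\alpha^{-l}w^*\bar A^l\hat x_s\to-w^*z_s$. Since $\xi$ is atomless and independent of $I_s$, we have $\xi+w^*z_s\ne0$ almost surely. This proves (b).

An atomless law on $\mathbb C$ gives uniformly small mass to small discs, and $\xi_l\to\xi$ in probability. Hence there are $\eta>0$ and $l_0$ such that $\sup_b\Pr[|\xi_l-b|\le\eta]\le\epsilon$ for $l\ge l_0$. For these $l$,

$$\Pr[\mathcal N_{s,l}]\le\epsilon+\Pr[\|x_{s+l}\|>\eta a^l].$$

Markov's inequality gives (c) with $C_\epsilon=\max\{\eta^{-2},a^{2l_0}\}$. For $l<l_0$ the bound is trivial. ∎

## Appendix B: Proof of Theorem IV.7

A probabilistic automaton on $\{0,1\}$ consists of rational column-stochastic matrices $X_0,X_1$, a rational initial law $\pi_0$ and a set $\mathcal A$ of accepting states. It accepts $y=y_1\cdots y_k$ with probability $\operatorname{acc}(y)=\mathbf 1_{\mathcal A}^TX_{y_k}\cdots X_{y_1}\pi_0$.

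Given such an automaton and a rational $\tau\in[0,1]$, it is undecidable whether $\operatorname{acc}(y)>\tau$ for some word $y$ [10]. The empty word can be checked directly, so we may restrict to nonempty words. The reduction uses the test-and-reset idea of [11].

The channel cycles through three phases. In the table, $q$ is an automaton state and $t$ is the current decision.

| Channel state | Next state | Drop probability |
|---|---|---|
| $(1,q)$ | $(2,q')$ with $q'\sim X_t\delta_q$ | $1$ |
| $(2,q)$ | $(3,q,t)$ | $1$ |
| $(3,q,0)$ | $(1,q)$ | $1/64$ |
| $(3,q,1)$ | $(1,q')$ with $q'\sim\pi_0$ | $\frac1{64}\big(1+\frac12(\tau-\mathbb I_{\{q\in\mathcal A\}})\big)$ |

Let $\gamma_0$ be any state in phase 3. In each frame of three steps, the first decision feeds a letter to the automaton, and the second chooses whether to *test* and reset it.

Suppose that the sensor always transmits in phase 3. Each such step multiplies the outage probability by $1/64$. A test of the word $y$ read since the previous reset contributes the further factor $1+(\tau-\operatorname{acc}(y))/2$.

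*Case 1: $\operatorname{acc}(y)>\tau$ for some $y=y_1\cdots y_k$.* Let $\mathcal W$ consist of all nonempty sets contained in a single phase. Every schedule is then safe. Wait for phase 1 and repeat the decisions

$$(y_1,0,1)\cdots(y_{k-1},0,1)(y_k,1,1).$$

Every repetition after the first multiplies the outage probability by a fixed number smaller than $64^{-k}=4^{-3k}$. Thus $\lambda^*<1/4$, and Theorem IV.5(a) gives both objectives for large $B$.

*Case 2: $\operatorname{acc}(y)\le\tau$ for every nonempty $y$.* Transitions out of phase 3 do not depend on the decision, so transmitting there can only lower the outage probability. The further factor is at least $1/2$ for the first test and at least $1$ for every later one. Among $N$ steps, at most $N/3+1$ are in phase 3. Hence

$$f_N(\sigma,\delta_i)\ge4^{-N}/128\qquad\text{for all }\sigma\text{ and }i.$$

By Proposition IV.3(c), the second moment is unbounded under every policy, so (3) cannot be met. Theorem IV.5(a) then forces $4\lambda^*\ge1$, and Theorem IV.5(b) excludes (4).

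An algorithm for either objective would distinguish the two cases, contradicting [10]. ∎
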